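\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\s}{\boldsymbol{s}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\zero}{\boldsymbol{0}}
\newcommand{\blambda}{\boldsymbol{\lambda}}
\newcommand{\A}{\boldsymbol{\mathsf{A}}}
\newcommand{\CC}{\boldsymbol{\mathsf{C}}}
\newcommand{\HH}{\boldsymbol{\mathsf{H}}}
\newcommand{\Gam}{\mathsf{Gam}}

\title{Linear Conditional Means in Vector Poisson Noise:
A Short Proof of the Gamma Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

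\begin{document}
\maketitle

\begin{abstract}
Dytso, Fau\ss{} and Poor showed that a non-degenerate random vector observed in Poisson noise has a linear conditional mean exactly when its components are independent and gamma distributed. This note gives a short proof of their theorem. Linearity is a one-step recursion for the distribution of the output. Taking two steps in either order shows that the matrix of the estimator is diagonal, and the binomial series then identifies the prior. No differential equation, matrix inverse or moment assumption is needed. The consequence for the dark current is also recovered. Separately, an example shows that the quantitative refinement stated with the theorem in the arXiv version of their paper does not hold.
\end{abstract}

\section{Introduction}

This note concerns the estimation of a non-negative random vector $\U$ from a vector $\Y$ of Poisson counts with intensities $\U$. The best estimator under squared error is the \emph{conditional mean} $\E[\U|\Y]$. The question is which priors on $\U$ make it \emph{linear}, in the sense that
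\begin{align}
\E[\U|\Y]=\HH\Y+\bc \label{eq:intro}
\end{align}
for some matrix $\HH$ and vector $\bc$.

Questions of this kind belong to the theory of \emph{conjugate priors}. For a single Poisson count, Johnson \cite{Johnson} showed that linearity characterizes the gamma prior. Diaconis and Ylvisaker \cite{DY} characterized conjugate priors for a large class of exponential families, with $\HH$ a multiple of the identity, and Chou \cite{Chou} treated further discrete families. The scalar Poisson channel is studied in detail by Dytso and Poor \cite{DP}.

The vector problem with an arbitrary $\HH$ is the subject of the main theorem of Dytso, Fau\ss{} and Poor \cite[Thm.~1]{DFP}: for non-degenerate $\U$, \eqref{eq:intro} holds exactly for products of gamma distributions. The difficulty is to show that $\HH$ is diagonal. Their proof, the only one known to us, first bounds the diagonal of $\HH$ by limiting arguments and shows that $\HH$ is invertible by a rank inequality for Hadamard products. It then derives a system of partial differential equations for the Laplace transform of the prior, obtains diagonality from the Hessian of a solution, and integrates the system along a line.

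The proof given here replaces the diagonality argument by one observation: under \eqref{eq:intro}, the variable $h_{ij}U_j-h_{ji}U_i$ is orthogonal to itself with respect to a positive weight, and therefore vanishes. What remains is the summation of a binomial series.

Several ingredients come from earlier work. The starting point is the formula of Good and Robbins \cite{Good,Robbins} for the conditional mean, which is also the starting point of \cite{DFP}. Our two-step identity \eqref{eq:two} is the linear case of the conditional covariance formula \cite[Lemma~2]{DFP}, which is used there only at $\y=\zero$, to find the rank of $\HH$. Comparing the two orders of a pair of updates is a familiar device in the study of exchangeability. The closest instance we know is due to Sariev and Savov \cite[Ex.~3.11]{SS}, who build on \cite{Berti} and obtain a block-diagonal form for the reinforcement matrix of an exchangeable P\'olya urn. Recovering the prior by iterating the Good--Robbins formula is known in the scalar case; see \cite[Lemma~4 and Thms.~1, 2, 8]{DP}. None of these results is assumed below. The one external theorem we use is the uniqueness of Laplace transforms.

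Section~\ref{sec:model} describes the model, and Section~\ref{sec:main} states the theorem. The whole proof is in Section~\ref{sec:proof}. Section~\ref{sec:remarks} discusses the dark current, the role of the assumptions, and the quantitative refinement stated in \cite{DFP}.

\paragraph*{Notation}
We write $\mathbb{R}^n_+$ and $\mathbb{Z}^n_+$ for the vectors with non-negative real and non-negative integer entries, $\one_i$ for the $i$-th standard basis vector, and $h_{ij}$ for the entries of $\HH$. For $\bu\in\mathbb{R}^n_+$ and $\y\in\mathbb{Z}^n_+$, put $\bu^{\y}=\prod_i u_i^{y_i}$ and $\y!=\prod_i y_i!$, where $0^0=1$. The rising factorial is $(\theta)_k=\theta(\theta+1)\cdots(\theta+k-1)$, with $(\theta)_0=1$. The gamma distribution $\Gam(\alpha,\theta)$ with rate $\alpha>0$ and shape $\theta>0$ has density $\alpha^\theta u^{\theta-1}\eu^{-\alpha u}/\Gamma(\theta)$ on $u>0$ and Laplace transform $(1+s/\alpha)^{-\theta}$.

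\section{Poisson Noise Model}
\label{sec:model}

Let $\U$ be a random vector in $\mathbb{R}^n_+$. We write $\Y=\mathcal{P}(\U)$ if, given $\U$, the components of $\Y$ are independent Poisson variables with means $U_1,\dots,U_n$:
\begin{align}
P_{\Y|\U}(\y|\bu)=\frac{\bu^{\y}}{\y!}\,\eu^{-(u_1+\dots+u_n)},
\quad \y\in\mathbb{Z}^n_+ . \label{eq:model}
\end{align}
A channel with input $\X$, intensity matrix $\A$ and dark current $\blambda$ is the special case $\U=\A\X+\blambda$.

We call $\U$ \emph{non-degenerate} if no linear combination of its components, other than the one with all coefficients zero, is almost surely constant. When $\U$ has finite second moments, this says that its covariance matrix has full rank, which is the definition in \cite{DFP}.

\section{Main Result}
\label{sec:main}

The following theorem determines both the priors that give a linear conditional mean and the pairs $(\HH,\bc)$ that can occur.

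\begin{theorem}[Dytso, Fau\ss{} and Poor]\label{thm:main}
Let $\U$ be non-degenerate and let $\Y=\mathcal{P}(\U)$. There exist $\HH\in\mathbb{R}^{n\times n}$ and $\bc\in\mathbb{R}^n$ such that
\begin{align}
\E[\U|\Y=\y]=\HH\y+\bc \quad\text{whenever } P_{\Y}(\y)>0 \label{eq:linear}
\end{align}
if and only if, for some $\alpha_i,\theta_i>0$,
\begin{align}
P_{\U}=\prod_{i=1}^n\Gam(\alpha_i,\theta_i). \label{eq:gamma}
\end{align}
When this holds, $P_{\Y}(\y)>0$ for every $\y\in\mathbb{Z}^n_+$, the matrix $\HH$ is diagonal, and
\begin{align}
h_{ii}=\frac{1}{1+\alpha_i}\in(0,1),\qquad
c_i=\frac{\theta_i}{1+\alpha_i}>0. \label{eq:param}
\end{align}
\end{theorem}

This contains \cite[Thm.~1]{DFP}, where linearity is assumed at every $\y\in\mathbb{Z}^n_+$ and the letters $\alpha_i$ and $\theta_i$ are interchanged.

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

Let $S=U_1+\dots+U_n$, and for $\y\in\mathbb{Z}^n_+$ define
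\begin{align}
m(\y)=\E\big[\U^{\y}\eu^{-S}\big]=\y!\,P_{\Y}(\y). \label{eq:m}
\end{align}
Any polynomial in $\U$ times $\eu^{-S}$ is bounded, so all expectations of this form are finite. Also $m(\zero)>0$. By Bayes' rule,
\begin{align}
\E[U_i|\Y=\y]
=\frac{\E\big[U_i\U^{\y}\eu^{-S}\big]}{\E\big[\U^{\y}\eu^{-S}\big]}
=\frac{m(\y+\one_i)}{m(\y)} \label{eq:bayes}
\end{align}
whenever $m(\y)>0$.

\subsection{Sufficiency}

Under \eqref{eq:gamma}, the gamma integral gives
\begin{align}
m(\y)=\prod_{i=1}^n
\frac{\alpha_i^{\theta_i}\,(\theta_i)_{y_i}}{(1+\alpha_i)^{\theta_i+y_i}}>0 .
\end{align}
The ratio in \eqref{eq:bayes} is therefore $(y_i+\theta_i)/(1+\alpha_i)$, as required.

\subsection{Conditions on $\HH$ and $\bc$}
\label{sec:conditions}

Now assume \eqref{eq:linear}, and let $\ell_i(\y)$ be the $i$-th entry of $\HH\y+\bc$. By \eqref{eq:bayes},
\begin{align}
m(\y+\one_i)=\ell_i(\y)\,m(\y),\quad \y\in\mathbb{Z}^n_+ . \label{eq:one}
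\end{align}
This is true also when $m(\y)=0$, because then $\U^{\y}=0$ almost surely and both sides vanish. Since $\ell_i(\y+\one_j)=\ell_i(\y)+h_{ij}$, two applications of \eqref{eq:one} give, for all $i$ and $j$,
\begin{align}
&m(\y+\one_i+\one_j)=\big(\ell_i(\y)+h_{ij}\big)\,m(\y+\one_j)\notag\\
&\qquad=\ell_i(\y)\ell_j(\y)\,m(\y)+h_{ij}\,m(\y+\one_j). \label{eq:two}
\end{align}

First let $i\ne j$. In \eqref{eq:two}, both $m(\y+\one_i+\one_j)$ and $\ell_i(\y)\ell_j(\y)m(\y)$ are symmetric in $i$ and $j$. Hence
\begin{align}
h_{ij}\,m(\y+\one_j)=h_{ji}\,m(\y+\one_i).
\end{align}
In terms of $W=h_{ij}U_j-h_{ji}U_i$, this reads $\E[W\U^{\y}\eu^{-S}]=0$ for every $\y$. The cases $\y=\one_j$ and $\y=\one_i$ yield
\begin{align}
\E\big[W^2\eu^{-S}\big]
&=h_{ij}\E\big[WU_j\eu^{-S}\big]-h_{ji}\E\big[WU_i\eu^{-S}\big]\notag\\
&=0. \label{eq:square}
\end{align}
Thus $W=0$ almost surely, and non-degeneracy forces $h_{ij}=0$. So $\HH$ is diagonal.

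Next let $i=j$ and $\y=\zero$. Equations \eqref{eq:one} and \eqref{eq:two} give $m(\one_i)=c_i\,m(\zero)$ and $m(2\cdot\one_i)=(c_i^2+h_{ii}c_i)\,m(\zero)$. Since $U_i$ is not almost surely constant,
\begin{align}
0<\E\big[(U_i-c_i)^2\eu^{-S}\big]=h_{ii}\,c_i\,m(\zero).
\end{align}
As $c_i=m(\one_i)/m(\zero)\ge0$, both $c_i$ and $h_{ii}$ are positive.

\subsection{Identification of the Prior}

Put $\theta_i=c_i/h_{ii}>0$. Then $\ell_i(\y)=h_{ii}(\theta_i+y_i)$, and iterating \eqref{eq:one} gives
\begin{align}
m(\y)=m(\zero)\prod_{i=1}^n(\theta_i)_{y_i}\,h_{ii}^{y_i}.
\end{align}
For $\z\in[0,1]^n$, expand $\eu^{\z^T\U}$ in its power series. All terms are non-negative, so
\begin{align}
\E\big[\eu^{\z^T\U-S}\big]
&=\sum_{\y\in\mathbb{Z}^n_+}m(\y)\frac{\z^{\y}}{\y!}\notag\\
&=m(\zero)\prod_{i=1}^n\sum_{k=0}^\infty
\frac{(\theta_i)_k}{k!}(h_{ii}z_i)^k . \label{eq:series}
\end{align}
For $\theta>0$, the binomial series $\sum_k(\theta)_kx^k/k!$ equals $(1-x)^{-\theta}$ when $0\le x<1$. Being increasing in $x$, it is infinite when $x\ge1$. At $\z=(1,\dots,1)^T$ the left side of \eqref{eq:series} equals $1$. Hence every $h_{ii}<1$, and $m(\zero)=\prod_i(1-h_{ii})^{\theta_i}$.

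Set $\alpha_i=(1-h_{ii})/h_{ii}>0$, so that \eqref{eq:param} holds. With $z_i=1-s_i$, equation \eqref{eq:series} becomes
\begin{align}
\E\big[\eu^{-\s^T\U}\big]
=\prod_{i=1}^n\Big(1+\frac{s_i}{\alpha_i}\Big)^{-\theta_i},
\quad \s\in[0,1]^n .
\end{align}
Both sides are analytic on $(0,\infty)^n$ and continuous on $\mathbb{R}^n_+$, so they agree on all of $\mathbb{R}^n_+$. The right side is the Laplace transform of \eqref{eq:gamma}. Two probability distributions on $\mathbb{R}^n_+$ with the same Laplace transform are equal \cite[Thm.~5.3]{Kallenberg}, and the theorem follows. \hfill$\blacksquare$

\section{Concluding Remarks}
\label{sec:remarks}

\subsection{The Dark Current}

As in \cite[Cor.~1]{DFP}, the theorem transfers to a channel with an intensity matrix and a dark current.

\begin{corollary}\label{cor:dark}
Let $\X$, $\A$ and $\blambda$ have non-negative entries, let $\A\X$ be non-degenerate, and let $\Y=\mathcal{P}(\A\X+\blambda)$. If $\E[\X|\Y]=\CC\Y+\bb$, then
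\begin{itemize}
\item $\blambda=\zero$;
\item $\A\CC$ is diagonal, with diagonal entries $d_i\in(0,1)$;
\item the entries of $\A\bb$ are positive; and
\item $P_{\A\X}=\prod_i\Gam\big((1-d_i)/d_i,\;[\A\bb]_i/d_i\big)$.
\end{itemize}
If $\A$ is invertible, the converse holds.
\end{corollary}

\begin{IEEEproof}
The vector $\U=\A\X+\blambda$ satisfies \eqref{eq:linear} with $\HH=\A\CC$ and $\bc=\A\bb+\blambda$. By Theorem~\ref{thm:main}, each $U_i$ is gamma distributed, so it has mass in every neighborhood of zero. Since $U_i\ge\lambda_i$, we get $\lambda_i=0$. The other three claims now restate the theorem. Conversely, the four conditions give $\E[\A\X|\Y]=\A\CC\Y+\A\bb$, which we multiply by $\A^{-1}$.
\end{IEEEproof}

The converse does need a condition on $\A$. If $\A=[1\;\,0]$ and $\X=(V,V^2)^T$ with $V$ gamma distributed, then $\A\X$ is gamma distributed but $\E[X_2|Y]$ is quadratic in $Y$.

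\subsection{On the Assumptions}

Section~\ref{sec:conditions} needs \eqref{eq:two} only at $\y=\zero,\one_i,\one_j$. Thus linearity at the observations with total count at most two already forces $\HH$ to be diagonal.

Non-degeneracy cannot be dropped. If $\U=(V,V)^T$ with $V\sim\Gam(\alpha,\theta)$, then \eqref{eq:bayes} gives
\begin{align}
\E[U_i|\Y=\y]=\frac{y_1+y_2+\theta}{\alpha+2},\quad i=1,2.
\end{align}
Equation \eqref{eq:square}, which was derived without non-degeneracy, shows that off-diagonal entries always arise in this way: if $i\neq j$ and $h_{ij}\neq0$, then $U_j$ is almost surely a fixed multiple of $U_i$.

\subsection{On the Quantitative Refinement}

Let $\HH$ and $\bc$ be as in Theorem~\ref{thm:main}, and let $\phi_{\mathsf{G}}$ be the characteristic function of the corresponding product gamma distribution. For an arbitrary input $\U$ with characteristic function $\phi_{\U}$, put $\epsilon=\E\big[\|\E[\U|\Y]-\HH\Y-\bc\|^2\big]$. It is stated in \cite[Thm.~2]{DFP} that
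\begin{align}
\sup_{\boldsymbol{t}\ne\zero}
\frac{|\phi_{\U}(\boldsymbol{t})-\phi_{\mathsf{G}}(\boldsymbol{t})|}{\|\boldsymbol{t}\|}
\le\frac{\sqrt{\epsilon}}{1-\max_k h_{kk}}. \label{eq:stability}
\end{align}
Our proof has no counterpart for \eqref{eq:stability}, because this inequality fails already for $n=1$; see the Appendix. The step at fault is the passage from Laplace transforms to characteristic functions in \cite[Eq.~(97)]{DFP}. One has $\E[\eu^{\iu tY}]=\E[\exp((\eu^{\iu t}-1)U)]$, and $\eu^{\iu t}-1$ traces a circle that meets the imaginary axis only at the origin. The example does not affect Theorem~\ref{thm:main}, and it does not rule out weaker forms of stability.

\appendix[A Counterexample to the Quantitative Refinement]

Take $n=1$ and $h_{11}=c_1=1/2$, which corresponds to $\Gam(1,1)$ and $\phi_{\mathsf{G}}(t)=1/(1-\iu t)$. For $\omega>0$, let $U$ have density
\begin{align}
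f(u)=\kappa\,\eu^{-u}(2+\cos\omega u),\quad u>0,
\end{align}
where $1/\kappa=2+1/(1+\omega^2)$, so that $1/3\le\kappa\le1/2$.

Put $\rho=2/(2-\iu\omega)$, $r_k=\operatorname{Re}(\rho^k)$ and $\delta=4/(4+\omega^2)$. Since $\operatorname{Re}\rho=|\rho|^2=\delta<1$, we have $|r_k|\le\delta$ for all $k\ge1$. The gamma integral gives
\begin{align}
P_Y(y)=\kappa\,2^{-(y+1)}(2+r_{y+1})\le\tfrac32\,2^{-(y+1)}.
\end{align}
By \eqref{eq:m} and \eqref{eq:bayes},
\begin{align}
\Big|\E[U|Y=y]-\frac{y+1}{2}\Big|
&=\frac{y+1}{2}\cdot\frac{|r_{y+2}-r_{y+1}|}{2+r_{y+1}}\notag\\
&\le(y+1)\,\delta .
\end{align}
Hence $\epsilon\le\frac32\delta^2\sum_{k\ge1}k^22^{-k}=9\delta^2$, and the right side of \eqref{eq:stability} is at most $6\delta\le24/\omega^2$.

On the other hand, $\operatorname{Re}\phi_{\mathsf{G}}(\omega)=1/(1+\omega^2)$, while
\begin{align}
\operatorname{Re}\phi_U(\omega)
=\kappa\Big(\frac{2}{1+\omega^2}+\frac12+\frac{1}{2+8\omega^2}\Big)\ge\frac16 .
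\end{align}
At $t=\omega$, inequality \eqref{eq:stability} would therefore imply
\begin{align}
\frac16-\frac{1}{1+\omega^2}\le\frac{24}{\omega},
\end{align}
which is false for $\omega=200$. Letting $\omega\to\infty$ shows that no constant factor on the right side of \eqref{eq:stability} repairs it.

\end{document}
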